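\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Reach}{Reach}

\title{The Sub-Laplacian Test for Approximate Controllability\\ via Liouville's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Elamvazhuthi says that if the Neumann sub-Laplacian of a driftless control affine system is invertible on functions of mean zero, then almost every state can be steered into any given ball centered in the domain. We deduce this theorem in a few lines from Liouville's formula for the rate of change of volume. The proof applies to $C^1$ vector fields on any open subset of $\Rd$ of finite measure.

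The idea is to use the test function in the definition of a weak derivative as a feedback control. The weak derivative of the characteristic function of a set is then, up to sign, the rate at which this feedback changes the volume of the set. For an invariant set that rate is zero.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\Rd$ be a nonempty open set of finite Lebesgue measure, and let $g_1,\dots,g_m\in C^1(\Omega;\Rd)$. We ask which states can be steered into a given target, without leaving $\Omega$, by the system
\begin{equation}\label{eq:sys}
\dot\gamma(t)=\sum_{i=1}^m u_i(t)\,g_i(\gamma(t)).
\end{equation}
The vector fields determine first order operators, their formal adjoints, and a \emph{sub-Laplacian}:
\[
X_ih=g_i\cdot\nabla h,\qquad X_i^*h=-\dv(hg_i),\qquad \Delta_H=-\sum_{i=1}^mX_i^*X_i .
\]
We take $\Delta_H$ in the weak Neumann form recalled in Section~\ref{sec:not}, and write $L^2_\perp(\Omega)$ for the square integrable functions of mean zero.

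For smooth bracket generating fields on suitably regular bounded domains, $\Delta_H$ is invertible on $L^2_\perp(\Omega)$; see \cite[Theorem 1.1]{E} and the references there. Elamvazhuthi \cite[Theorems 1.3 and 3.2]{E} proved the following partial converse, for bounded $\Omega$ and $g_i\in C^2(\bar\Omega;\Rd)$. The purpose of this note is to give it a simpler proof.

\begin{theorem}\label{thm:main}
\textbf{(Main result: Almost every state reaches a given ball)}
Let $\Omega\subset\Rd$ be open and of finite measure, and let $g_1,\dots,g_m\in C^1(\Omega;\Rd)$. If $\Delta_H$ is invertible, or merely injective, on $L^2_\perp(\Omega)$, then for all $y\in\Omega$ and $R>0$ the set $\Reach^{-1}(B_R(y))$ of states that \eqref{eq:sys} can steer into $B_R(y)$ within $\Omega$ has full Lebesgue measure in $\Omega$.
\end{theorem}

As in \cite{E}, the test can be phrased as a Poincar\'e inequality on the horizontal Sobolev space $WH^1(\Omega)$.

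\begin{corollary}\label{cor:gap}
\textbf{(Spectral gap form)}
Let $\Omega$ and $g_i$ be as above. The conclusion of Theorem~\ref{thm:main} holds if, for some $\lambda>0$,
\[
\lambda\|f\|_2^2\le\sum_{i=1}^m\|X_if\|_2^2\qquad\text{for all } f\in WH^1(\Omega)\cap L^2_\perp(\Omega).
\]
\end{corollary}

\subsection{Perron-Frobenius and Koopman views}

Two proofs are given in \cite{E}. The first uses $\Delta_H^{-1}$ to transport the uniform density to a density concentrated near $y$, by the nonholonomic Moser construction of Khesin and Lee \cite{KL}. The resulting feedback may be too rough to have a flow, so trajectories are recovered from the superposition principle of Ambrosio, Gigli and Savar\'e \cite{AGS}.

The second proof is the shorter one, and the closest to ours. The characteristic function $\xi_A$ of the reachable set $A$ is constant along the integral curves of $g_i$. Once one knows that $X_i\xi_A=0$ also holds weakly, $\xi_A$ lies in the kernel of $\Delta_H$ and must be constant. The work lies in passing from the derivative along curves to the weak derivative. For this, \cite[Section 3.2]{E} draws on the proof of \cite[Proposition 2.22]{BB}: one transports a test function by the local flow of $g_i$, changes variables, splits the difference quotient into a transport term and a Jacobian term, takes the limit of each, and cancels the result against the zeroth order part of $X_i^*$. Kryzhevich, Stepanov and Trevisan \cite[Lemma 4.3]{KST} make a computation of the same kind, for Sobolev fields, in their proof of a Chow--Rashevskii theorem.

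\subsection{Liouville view}

We keep from \cite{E} the plan of placing a characteristic function in the kernel of $\Delta_H$, but we dispense with the comparison between two notions of derivative. Rather than transport the test function $\phi$, we apply it as the feedback $u_i=\phi(\gamma)$. The closed loop field $\phi g_i$ has divergence $-X_i^*\phi$, so Liouville's formula for its flow reads
\begin{equation}\label{eq:key}
\int_\Omega \xi_A\,X_i^*\phi\,dx=-\frac{d}{dt}\Big|_{t=0}\big|e^{t\phi g_i}(A)\big| ,
\end{equation}
where $|\cdot|$ is Lebesgue measure. The left side is the expression that defines the weak derivative $X_i\xi_A$. If $A$ is invariant, the right side is the derivative of a constant.

The same choice takes care of the boundary. The flow of $g_i$ may leave $\Omega$, but $\phi g_i$ has compact support, so its flow exists for all time and preserves $\Omega$. These flows therefore generate a group, and the orbit of a ball under this group is automatically open and invariant. In particular, the measurability of the reachable set needs no separate argument.

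The ingredients are old. Liouville's formula is classical, and Agrachev and Caponigro \cite{AC} studied groups generated by flows of control fields multiplied by functions. Robinson and Sikora \cite{RS} and ter Elst, Robinson and Sikora \cite{ERS} characterized the invariant sets of degenerate elliptic semigroups by invariance under flows, and the latter paper also uses flows of fields built from test functions. Our contribution is the use of \eqref{eq:key} to shorten the proof of Theorem~\ref{thm:main}.

\section{Notation and Background}\label{sec:not}

The definitions are those of \cite{E}. A function $f\in L^2(\Omega)$ has the \emph{weak derivative} $X_if=v\in L^2(\Omega)$ when
\begin{equation}\label{eq:weak}
\int_\Omega v\,\phi\,dx=\int_\Omega f\,X_i^*\phi\,dx\qquad\text{for all }\phi\in C_c^\infty(\Omega).
\end{equation}
Constants have weak derivative zero. The space $WH^1(\Omega)$ consists of those $f\in L^2(\Omega)$ for which $X_1f,\dots,X_mf$ exist, and it carries the symmetric form
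\[
\sigma(w,f)=\sum_{i=1}^m\int_\Omega X_iw\,X_if\,dx .
\]
For $w\in WH^1(\Omega)$ and $h\in L^2(\Omega)$, the equation $-\Delta_Hw=h$ means that
\begin{equation}\label{eq:op}
\sigma(w,f)=\int_\Omega hf\,dx\qquad\text{for all }f\in WH^1(\Omega).
\end{equation}
The sign convention plays no role. The operator $\Delta_H$ is \emph{invertible} on $L^2_\perp(\Omega)$ if it has a bounded right inverse there. Of this property we use only that \eqref{eq:op} has a solution $w$ for each $h\in L^2_\perp(\Omega)$.

We need one fact from calculus. Let $V$ be a compactly supported $C^1$ vector field on $\Rd$. By the standard theorem on dependence on initial conditions \cite[Chapter V]{H}, its flow $(e^{tV})_{t\in\R}$ is a group of $C^1$ diffeomorphisms, and the matrix $M_t(x)=De^{tV}(x)$ is continuous in $(t,x)$ and solves $\partial_tM_t=DV(e^{tV}(x))M_t$ with $M_0=I$.

\begin{lemma}\label{lem:liouville}
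\textbf{(Liouville's formula)}
For such a field $V$ and any measurable $A\subset\Rd$ of finite measure,
\[
\frac{d}{dt}\Big|_{t=0}\big|e^{tV}(A)\big|=\int_A\dv V\,dx .
\]
\end{lemma}

\begin{proof}
We have $|e^{tV}(A)|=\int_A\det M_t\,dx$. The function $\partial_t\det M_t$ is continuous in $(t,x)$ and vanishes for $x\notin\supp V$, so we may differentiate under the integral. At $t=0$ it equals $\operatorname{tr}DV=\dv V$.
\end{proof}

\begin{definition}
\textbf{(Backward reachable set)}
For $B\subset\Rd$, the set $\Reach^{-1}(B)$ consists of the initial points $\gamma(0)$ of the absolutely continuous curves $\gamma:[0,1]\to\Omega$ that solve \eqref{eq:sys} for some $u\in L^2(0,1;\R^m)$ and satisfy $\gamma(1)\in B$.
\end{definition}

\section{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\phi\in C_c^\infty(\Omega)$, extend $\phi g_i$ by zero to $\Rd$. Its flow fixes every point outside $\Omega$, and so maps $\Omega$ onto itself. Let $G$ be the group of diffeomorphisms of $\Omega$ generated by all the maps $e^{t\phi g_i}$, and put
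\[
A=\bigcup_{\Phi\in G}\Phi^{-1}\big(B_R(y)\cap\Omega\big).
\]
This set is nonempty, open and $G$-invariant. An integral curve of $\pm\phi g_i$ solves \eqref{eq:sys} with the bounded control $u_i=\pm\phi(\gamma)$, the other controls being zero. Concatenating finitely many such curves and rescaling time to $[0,1]$, we can steer any $x\in\Omega$ to $\Phi(x)$, for any $\Phi\in G$. Hence $A\subset\Reach^{-1}(B_R(y))$, and it suffices to show that $|A|=|\Omega|$.

Since $e^{t\phi g_i}(A)=A$ for all $t$, Liouville's formula gives
\begin{equation}\label{eq:zero}
0=\frac{d}{dt}\Big|_{t=0}\big|e^{t\phi g_i}(A)\big|=\int_A\dv(\phi g_i)\,dx=-\int_\Omega\xi_A\,X_i^*\phi\,dx
\end{equation}
for every $i$ and every $\phi\in C_c^\infty(\Omega)$. By \eqref{eq:weak}, this says that $X_i\xi_A=0$. Thus the mean zero function $f=\xi_A-|A|/|\Omega|$ belongs to $WH^1(\Omega)$, and $\sigma(f,\cdot)=0$.

If $\Delta_H$ is invertible, write $f=-\Delta_Hw$; then $\|f\|_2^2=\sigma(w,f)=0$ by \eqref{eq:op}. If $\Delta_H$ is injective, then $\Delta_Hf=0$ again gives $f=0$. But $f=1-|A|/|\Omega|$ on $A$, which has positive measure. Therefore $|A|=|\Omega|$.
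\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
If $f\in L^2_\perp(\Omega)$ and $\Delta_Hf=0$, then $\lambda\|f\|_2^2\le\sigma(f,f)=0$. So $\Delta_H$ is injective on $L^2_\perp(\Omega)$.
\end{proof}

\begin{remark}
\textbf{(The case of measurable targets)}
In Theorem~\ref{thm:main} the ball may be replaced by any measurable $B\subset\Omega$ with $|B|>0$. Among all countable unions of sets $\Phi^{-1}(B)$ with $\Phi\in G$, choose one, $A$, of largest measure; the union of a maximizing sequence will do. This is a measure theoretic supremum, as used in \cite[Section 3]{KST}. The set $e^{t\phi g_i}(A)$ is another such union, so its measure is largest at $t=0$. Hence \eqref{eq:zero} still holds, and the rest of the proof is unchanged.
\end{remark}

\begin{remark}
\textbf{(The case of infinite measure)}
The argument also justifies the weighted test suggested in \cite[Remark 1]{E}. Let $\Omega$ be any open set, such as $\Rd$, let $g_i\in C^1(\Omega;\Rd)$, and let $a\in L^1(\Omega)$ be positive almost everywhere. Read \eqref{eq:weak} for locally integrable $f$ and $v$. Suppose that, for some $\lambda>0$,
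\[
\lambda\int_\Omega f^2a\,dx\le\sum_{i=1}^m\int_\Omega|X_if|^2a\,dx
\]
whenever $f$ is bounded, has weak derivatives $X_if$, and satisfies $\int_\Omega fa\,dx=0$. Define $A$ as in the proof of Theorem~\ref{thm:main}. The set $A\cap\supp\phi$ has finite measure and is invariant under $e^{t\phi g_i}$, so Lemma~\ref{lem:liouville} applied to it gives $X_i\xi_A=0$ as before. The inequality then forces $\xi_A-\int_Aa\,dx\big/\int_\Omega a\,dx$ to vanish almost everywhere. Hence $\Reach^{-1}(B_R(y))$ has full measure in $\Omega$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{AC}
A.~A. Agrachev and M.~Caponigro.
Controllability on the group of diffeomorphisms.
\emph{Annales de l'Institut Henri Poincar\'e C}, 26:2503--2509, 2009.

\bibitem{AGS}
L.~Ambrosio, N.~Gigli and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, 2005.

\bibitem{BB}
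M.~Bramanti and L.~Brandolini.
\emph{H\"ormander Operators}.
World Scientific, 2022.

\bibitem{E}
K.~Elamvazhuthi.
A linear test for global nonlinear controllability.
\emph{Comptes Rendus Math\'ematique}, 363:365--375, 2025.
Our numbering and discussion refer to the preprint, arXiv:2405.09108.

\bibitem{ERS}
A.~F.~M. ter Elst, D.~W. Robinson and A.~Sikora.
Flows and invariance for elliptic operators.
arXiv:0903.5482, 2009.

\bibitem{H}
P.~Hartman.
\emph{Ordinary Differential Equations}, second edition.
SIAM, 2002.

\bibitem{KL}
B.~Khesin and P.~Lee.
A nonholonomic Moser theorem and optimal transport.
\emph{Journal of Symplectic Geometry}, 7(4):381--414, 2009.

\bibitem{KST}
S.~Kryzhevich, E.~Stepanov and D.~Trevisan.
Chow and Rashevskii meet Sobolev.
arXiv:2509.11400, 2025.

\bibitem{RS}
D.~W. Robinson and A.~Sikora.
Ellipticity and ergodicity.
arXiv:0802.2743, 2008.

\end{thebibliography}

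\end{document}
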